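\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\polya}{P\'{o}lya}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\kl}{\operatorname{kl}}

\title{The Exact Rate of Smoothed Optional \polya{} Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optional \polya{} Tree (OPT) estimates a density by a histogram on a data-driven partition, which can then be smoothed. In this paper we determine how much any such smoothing can achieve. For $s$-smooth densities on $[0,1]^p$, $s>1$, the best possible Hellinger rate is exactly $(\log n/n)^{s/((p+1)s+1)}$. In every dimension $p\geq2$ this is polynomially faster than the histogram rate and polynomially slower than the minimax rate. The lower bound holds for every function of polynomially many posterior draws. For generic prior parameters it also holds for every function of the hierarchical MAP estimate, computed with any amount of lookahead. An explicit finite element smoother attains the rate without knowing $s$. Finally, when the smoothed estimate is reused as the base density of OPT, $O(\log\log n)$ rounds recover the minimax rate up to a logarithmic factor.
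\end{abstract}

\section{Introduction}

Recursive partitioning is a standard approach to multivariate density estimation. Among its Bayesian forms is the Optional \polya{} Tree (OPT) of \citet{WM}, which extends the \polya{} tree \citep{Ferguson} by letting the data decide where to stop and which coordinate to split. Convergence rates are known for adaptive histograms \citep{Klemela}, for posteriors on adaptive partitions \citep{LW}, and for OPT in one dimension \citep{CR}.

Histograms on boxes do not exploit smoothness beyond the first order. Their familiar rate in dimension $p$ is $n^{-1/(p+2)}$, while the minimax rate for $s$-smooth densities is $n^{-s/(2s+p)}$. \citet{Jiang} proposed a procedure in two stages. A histogram is computed by OPT or by its limited-lookahead version (LL-OPT), and a Finite Element Estimator (FEE) converts it into a continuous density without returning to the data. The second stage reduced the error in their simulations. This leaves two questions: 1) Can smoothing improve the rate of convergence of OPT? 2) Does the fitted tree keep enough information for some smoother to reach the minimax rate?

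On a partition fixed in advance, smoothing is a classical subject which includes histosplines \citep{BKS} and frequency polygons \citep{Scott}. For polygonally smoothed random histograms on an interval, see \citet{Scricciolo}. \citet{Wycoff} extracts derivatives from fitted regression trees, with theory for splits that do not depend on the responses. Higher smoothness can also be reached by changing the model, using polynomials in the leaves \citep{Akakpo} or ensembles of shifted \polya{} trees \citep{Rand}. These results do not cover the smoothing of a tree whose splitting coordinates were selected to fit the data, and we know of no earlier upper or lower bound specific to that problem.

In this paper we answer both questions. For $s>1$, the best rate attainable by smoothing OPT is
\begin{equation}\label{rate}
r_n=\left(\frac{\log n}{n}\right)^{\frac{s}{(p+1)s+1}},
\end{equation}
including the power of the logarithm (Theorems~\ref{lower} and~\ref{upper}). The exponent equals $1/\{2+(p-1)+1/s\}$, the minimax exponent for anisotropic smoothness $(1,\ldots,1,s)$. Thus smoothing recovers the higher regularity of exactly one coordinate. As $s\to\infty$ the exponent tends to $1/(p+1)$, the histogram exponent in dimension $p-1$. The loss can be repaired by alternating the two stages (Theorem~\ref{iterate}).

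The rate has a simple interpretation. Suppose a density has a linear trend in $p-1$ coordinates and a ripple of period $\ell$ and height $\ell^s$ in the last one. A tree which resolves both features, with cells of width $w$ in the first $p-1$ coordinates, pays about $w^2+\log n/(nw^{p-1}\ell)$ per observation. Ignoring the ripple costs only $\ell^{2s}$. The two costs balance at $\ell^s=r_n$. We must show that the posterior retains essentially no trace of smaller ripples, and that no smooth density hides more than this one does. Both follow from one comparison of trees, Proposition~\ref{key}.

Section 2 describes OPT and the outputs to be smoothed. Section 3 analyzes the cost of a partition tree. The lower bound is proved in Section 4 and the upper bound in Section 5. Section 6 treats the iterated procedure.

\section{Optional \polya{} Tree and its outputs}

Let $\Omega=[0,1)^p$, with $p\geq1$ fixed. A \emph{dyadic} number is an integer power of $2$ not exceeding $1$. A \emph{region} $A$ is a product of half-open dyadic intervals. It has volume $|A|$, side lengths $w_j(A)$ and level $k(A)=\log_2(1/|A|)$. Its halves along coordinate $j$ are $A^j_1$ and $A^j_2$. We observe independent samples $x_1,\ldots,x_n$ from a density $f$, of which $n_A$ fall in $A$. We write $P(A)=\int_Af$ and $\delta=(\log n)/n$. The Hellinger distance is $d_H$.

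Fix $L\geq2$ and an integer $r\geq1$, and let $1<s\leq r+1$. Let $\|g\|_{C^s}$ be the largest of the supremum norms of the partial derivatives of $g$ of order less than $s$, and of the H\"older constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$. Let $\F_s$ be the set of densities with $f\geq1/L$ and $\|f\|_{C^s}\leq L$.

At a region $A$, the OPT prior stops with probability $\rho(A)$. Otherwise it selects coordinate $j$ with probability $\lambda_j(A)$, divides the mass of $A$ between $A_1^j$ and $A_2^j$ by a $\mathrm{Beta}(\alpha^j_1(A),\alpha^j_2(A))$ variable, and continues in both halves. We assume that, for some $0<\eta<1/(2p)$,
\begin{equation}\label{par}
\eta\leq\rho(A)\leq1-\eta,\qquad \lambda_j(A)\geq\eta,\qquad \eta\leq\alpha_i^j(A)\leq1/\eta .
\end{equation}
This includes the usual choice $\rho=\alpha=1/2$, $\lambda_j=1/p$. In a stopped region the mass is spread in proportion to a base density $q\in\F_s$. Ordinary OPT has $q=1$, and other choices are needed only for Section 6. We put $q(A)=\int_Aq$, $u=f/q$ and $u_A=P(A)/q(A)$.

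Conditioning on the first step gives the recursion for the marginal likelihood,
\begin{equation}\label{rec}
\Phi(A)=\rho(A)\Phi_0(A)+\sum_{j=1}^p(1-\rho(A))\lambda_j(A)\,b_j(A)\,\Phi(A_1^j)\Phi(A_2^j),
\end{equation}
where, with $\mathrm B$ the Beta function,
$$\Phi_0(A)=\prod_{x_i\in A}\frac{q(x_i)}{q(A)},\qquad
b_j(A)=\frac{\mathrm B(\alpha_1^j(A)+n_{A_1^j},\ \alpha_2^j(A)+n_{A_2^j})}{\mathrm B(\alpha_1^j(A),\alpha_2^j(A))}.$$
As a function of the samples in $A$, $\Phi(A)$ is a probability density on $A^{n_A}$. The posterior is again an OPT \citep[Theorem 3; the derivation is the same for any $q$]{WM}. The probabilities $\pi_0,\pi_1,\ldots,\pi_p$ of its \emph{actions} at $A$, namely stopping or splitting coordinate $1,\ldots,p$, are the $p+1$ terms of (\ref{rec}) divided by $\Phi(A)$. Its Beta parameters are increased by the counts.

OPT with \emph{horizon} $H\leq\infty$ is obtained by setting $\rho=1$ at level $H$. We write $\Pi_A^H$ for its posterior started at $A$. We consider two kinds of output.
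\begin{enumerate}
\item \emph{Posterior draws} from $\Pi_\Omega^\infty$, each consisting of a tree and a density.
\item The \emph{LL-OPT estimate} with lookahead $h\in\{1,2,\ldots,\infty\}$ \citep{Jiang}. At a node $A$ it computes the action probabilities of $\Pi_A^{k(A)+h}$. It stops if $\pi_0>1/2$, and otherwise splits the coordinate with the largest $\pi_j$. The chosen action thus has probability at least $1/(2p)$. Masses are divided by the posterior means of the Beta variables. Growth is halted at some level not smaller than $\log_2n$, whose value plays no role. The case $h=\infty$ is the hierarchical maximum a posteriori (hMAP) estimate of \citet{WM}.
\end{enumerate}
A \emph{smoother} is any measurable, possibly randomized, map from the output to densities. It may depend on $n$ and on the prior.

The second output is discontinuous at ties between actions. A statement is said to hold for \emph{generic} parameters if it holds almost surely when the pairs $(\rho(A),\boldsymbol\lambda(A))$ are drawn once, independently, from a common bounded density on the values allowed by (\ref{par}). This density may be supported arbitrarily close to the usual choice. Genericity is used only in Theorem~\ref{lower}(ii).

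Positive constants $c,C$ may change from line to line. They depend only on $p,\eta,r,L$ and on other quantities that are held fixed, and never on $f$, $q$ or a region. All statements are for sufficiently large $n$, in the same uniform sense.

\section{Cost analysis for OPT and LL-OPT}

In this section we show that OPT selects trees which nearly minimize a deterministic cost, and we derive a geometric property of such trees. The cost is a local version of the index of resolvability of \citet{BC}. We need it to within a factor $1+\varepsilon$ at every node.

Let $\gamma=1/\{2(p+2)^2\}$, and define the integer $D$ by $n^\gamma\leq n2^{-D}<2n^\gamma$. There are at most $(D+1)^p2^D\leq n$ regions of level at most $D$. We observe partitions only down to level $D$. Accordingly, a \emph{tree on $A$ with horizon $H$} is a partition tree rooted at $A$ whose nodes have level at most $\min(D,H)$. Its leaves of level $D$ are \emph{open}, and its other leaves are \emph{closed}. The number of splits of $T$ is $|T|$. At most $(4p)^k$ trees on $A$ have $k$ splits. By (\ref{rec}), $\Pi_A^H(T)=W(T)/\Phi(A)$, where
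$$W(T)=\prod_{B\text{ split}}(1-\rho(B))\lambda_{j}(B)b_{j}(B)\prod_{B\text{ closed}}\rho(B)\Phi_0(B)\prod_{B\text{ open}}\Phi(B),$$
$j$ is the coordinate split at $B$, and $\rho$ and $\Phi$ refer to horizon $H$.

The \emph{cost} of $T$ is $\Psi(T)=R(T)+N(T)$, where
$$R(T)=n\sum_{B\text{ closed}}\int_Bf\log\frac{u}{u_B},\qquad N(T)=\frac12\sum_{B\text{ split}}\log(n|B|).$$
Note that $\frac\gamma2|T|\log n\leq N(T)\leq\frac12|T|\log n$. Let $\varphi(y,z)=y\log(y/z)-y+z$, which is comparable to $(y-z)^2$ for $y,z\in[L^{-2},L^2]$. Then
\begin{equation}\label{var}
\int_Bf\log\frac u{u_B}=\int_B\varphi(u,u_B)q=\min_{z>0}\int_B\varphi(u,z)q\ \asymp\ \min_z\int_B(u-z)^2 .
\end{equation}

Put $\Lambda(A)=\prod_{x_i\in A}\{f(x_i)/P(A)\}$ and $Y(T)=\log\{\Lambda(A)/W(T)\}$. Call a region $B$ \emph{regular} if $nP(B)/2\leq n_B\leq2nP(B)$. For $0<\varepsilon<1$ and $t\geq0$, let $\mathcal B(T,t)$ be the event that all nodes of $T$ are regular and one of the following occurs:
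\begin{enumerate}
\item $Y(T)<(1-\varepsilon/5)\Psi(T)-t$;
\item $T$ has no open leaf and $Y(T)>(1+\varepsilon/5)\Psi(T)+t$.
\end{enumerate}

\begin{lemma}\label{dev}
For fixed $\varepsilon$, every tree $T$ and every $t\geq0$,
\begin{equation}\label{tail}
\PP\{\mathcal B(T,t)\}\leq C\exp[-c\{\Psi(T)+t\}].
\end{equation}
\end{lemma}

\begin{proof}
Consider a split of $B$ along $j$, with counts $m=m_1+m_2$. Let $\theta=P(B_1^j)/P(B)$ and $\xi_B=m\kl(m_1/m,\theta)$, where $\kl$ is the Kullback--Leibler divergence between Bernoulli laws and $\xi_B=0$ if $m=0$. We have $\Lambda(B)=\theta^{m_1}(1-\theta)^{m_2}\Lambda(B_1^j)\Lambda(B_2^j)$. When the three regions are regular, Stirling's formula gives
\begin{equation}\label{stirling}
\log\frac{b_j(B)}{\theta^{m_1}(1-\theta)^{m_2}}=\xi_B-\frac12\log(n|B|)+O(1).
\end{equation}
Hence, when all nodes are regular, $Y(T)=Z+N(T)-X+O(|T|+1)$, where
$$Z=\sum_{B\text{ closed}}\ \sum_{x_i\in B}\log\frac{u(x_i)}{u_B},\qquad
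X=\sum_{B\text{ split}}\xi_B+\sum_{B\text{ open}}\log\frac{\Phi(B)}{\Lambda(B)}.$$
Here $X\geq0$ if there is no open leaf.

The variable $Z$ is a sum of $n$ independent bounded terms. Its mean is $R(T)$ and, by (\ref{var}), its variance is at most $CR(T)$. Given the counts in the leaves, the ratios $\Phi(B)/\Lambda(B)$ are independent with mean one. Given $n_B$, the Chernoff bound yields $\PP(\xi_B>y)\leq2e^{-y}$, so that $\E(e^{\xi_B/2}\mid n_B)\leq3$. Integrating from the leaves to the root gives $\E e^{X/2}\leq3^{|T|}$.

Let $z=\varepsilon\Psi(T)/5+t$. We may assume that $z$ exceeds a large constant, since (\ref{tail}) is otherwise trivial. As $|T|\leq Cz/\log n$, the remainder $O(|T|+1)$ is at most $z/3$. Thus $\mathcal B(T,t)$ implies $|Z-R(T)|>z/3$ or $X>z/3$. Since $R(T)\leq5z/\varepsilon$, Bernstein's inequality bounds the probability of the first event by $2e^{-cz}$. The second has probability at most $3^{|T|}e^{-z/6}\leq e^{-z/12}$.
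\end{proof}

\begin{definition}
Given $\varepsilon$ and $K$, a tree $T$ on $A$ is efficient if
$$\Psi(T)\leq(1+\varepsilon)\Psi(T')+K\log n$$
for every tree $T'$ on $A$ with the same horizon and no open leaf.
\end{definition}

\begin{lemma}\label{eff}
For fixed $\varepsilon$ and $M\geq3$ there is a $K$ such that, for any set of at most $n$ horizons, the following holds with probability at least $1-n^{-M}$. For each of these horizons $H$ and each region $A$ of level at most $\min(D,H)$:
\begin{enumerate}
\item[(i)] the inefficient trees have $\Pi_A^H$-probability at most $n^{-M}$;
\item[(ii)] with $\Pi_A^H$-probability at least $1-n^{1-M}$, the subtree below every node is efficient;
\item[(iii)] a tree in which every action has posterior probability at least $1/(4p)$ is efficient.
\end{enumerate}
\end{lemma}

\begin{proof}
All regions of level at most $D$ are regular except with probability $2n\exp(-cn^\gamma)$. For each $A$ and $H$,
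$$\sum_Te^{-c\Psi(T)}\leq\sum_{k\geq0}(4pn^{-c\gamma/2})^k\leq2.$$
If $t$ is a large multiple of $\log n$, then by (\ref{tail}), with probability at least $1-n^{-M}$, all these regions are regular and no event $\mathcal B(T,t)$ occurs.

Suppose that this is so, and that $T'$ witnesses the inefficiency of $T$. Since $(1+\varepsilon/5)/(1+\varepsilon)\leq1-2\varepsilon/5$,
$$\log\Pi_A^H(T)\leq Y(T')-Y(T)\leq-\frac\varepsilon5\Psi(T)-\frac K2\log n+2t.$$
For large $K$ this gives $\Pi_A^H(T)\leq n^{-M}(8p)^{-2|T|-1}$. Summing over $T$ proves (i). Given that $B$ is a node, its subtree has law $\Pi_B^H$, so a union bound proves (ii). A tree as in (iii) involves at most $2|T|+1$ actions. Its probability is at least $(4p)^{-2|T|-1}$, so it cannot be inefficient.
\end{proof}

The rest of this section is deterministic. Consider a grid on $\Omega$ whose cells have dyadic sides $\tau_1,\ldots,\tau_p$ and volume
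\begin{equation}\label{grid}
v=\tau_1\cdots\tau_p\geq n^{-p/(p+1)}.
\end{equation}
Then $2^{-D}/v$ is bounded by a negative power of $n$. A region is \emph{wide} if $w_j\geq\tau_j$ for all $j$. A split of a wide region along $j$ is \emph{thin} if $w_j=\tau_j$. For wide $A$, let $V(A)=\int_A(u-\bar u)^2$, where $\bar u$ is the average of $u$ on each cell.

The next lemma removes thin splits by fixing the fine digits of the coordinates at random. It adapts the method of random restrictions from Boolean complexity \citep{Subb}.

\begin{lemma}\label{restrict}
Suppose that $q$ varies by a factor of at most $1+\varepsilon$ on each cell. Let $T$ be a tree with horizon $H$ on a wide region $A$, beginning with a thin split. There is a random tree $T'$ on $A$, whose nodes are wide and of level at most $H-1$, such that
\begin{equation}\label{coarse}
\E R(T')\leq(1+\varepsilon)^2R(T)+C_\varepsilon nV(A),\qquad \E N(T')\leq\tfrac23N(T).
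\end{equation}
\end{lemma}

\begin{proof}
Draw $y$ uniformly from $\prod_j[0,\tau_j)$. Let $\chi(x)$ be the point at position $y$ in the cell containing $x$. For a node $B$, let $B^+$ be the smallest wide region containing it. Then $\chi^{-1}(B)$ equals $B^+$ with probability $|B|/|B^+|$, and is empty otherwise. In the first case we say that $B$ survives.

If a surviving $B$ is split along a side with $w_j(B)>\tau_j$, the preimages of its children are the two halves of $B^+$. If $w_j(B)\leq\tau_j$, exactly one child survives, and its preimage is $B^+$. The preimages of the surviving leaves are therefore the leaves of a tree on $A$. We obtain $T'$ by further dividing the preimage of each open leaf into cells.

Since the first split is thin, every node $B\neq A$ has $m=|B^+|/|B|\geq2$. This proves the claim on levels, because open leaves can occur only when $H\geq D$. The root split contributes nothing to $N(T')$. The expected contribution of any other split is at most
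$$\frac1{2m}\log(n|B|m)\leq\frac14\log(n|B|)+1.$$
The open leaves add at most $(|T|+1)2^{-D}/v$ splits in expectation. Hence $\E N(T')\leq N(T)/2+2|T|\leq\frac23N(T)$.

On $[L^{-2},L^2]$, Taylor's formula gives $\varphi(a',z)\leq(1+\varepsilon)\varphi(a,z)+C_\varepsilon(a-a')^2$. If $\chi(x)$ lies in a closed leaf $B$, it follows that
$$\varphi(u(x),u_B)q(x)\leq(1+\varepsilon)^2\varphi(u(\chi(x)),u_B)\,q(\chi(x))+C_\varepsilon\{u(x)-u(\chi(x))\}^2.$$
When $x$ is uniform on $A$ and independent of $y$, $\chi(x)$ is uniform on $A$. Also $\E\int_A(u-u\circ\chi)^2=2V(A)$. Integrating the last display and using (\ref{var}) bounds the contribution of the preimages of closed leaves. The remaining leaves of $T'$ are cells, and contribute at most $CnV(A)$.
\end{proof}

We need the main comparison for general densities, and also for the linear density
\begin{equation}\label{f0}
f_0(t)=1+\frac1{2p}\sum_{j<p}\Big(t_j-\frac12\Big),\qquad t=(t_1,\ldots,t_p)\in\Omega.
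\end{equation}

\begin{proposition}\label{key}
There is an $\varepsilon>0$ with the following property. For every $K$ there is a $C$, independent of the grid, such that an efficient tree $T$ on a wide region $A$ satisfies $\Psi(T)\leq C\Delta(A)$ in each of two cases.
\begin{enumerate}
\item[(a)] The horizon is infinite, all $\tau_j$ equal $\tau\leq1/\log n$, and $T$ has no split or begins with a thin split. For any dyadic $\ell\geq\tau$,
$$\Delta(A)=n\tau^2\int_A|\nabla u|^2+n|A|\ell^{2s}+\Big(1+\frac{|A|}{\tau^{p-1}\ell}\Big)\log n.$$
\item[(b)] The horizon is arbitrary, $q=1$, $f=f_0$, $\tau_j\leq\tau$ for $j<p$, and $T$ begins with a thin split. Here $\Delta(A)=n|A|\tau^2+\log n$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases $nV(A)\leq C\Delta(A)$ by the Poincar\'e inequality, and $q$ satisfies the hypothesis of Lemma~\ref{restrict}. Let $T'$ be given by that lemma. If $T$ has no split, take $T'=T$, for which (\ref{coarse}) also holds. We claim that $T'$ has a refinement $T''$, within the horizon and without open leaves, such that
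\begin{equation}\label{refine}
R(T'')\leq(1-c_1)R(T')+C\Delta(A),\qquad N(T'')\leq C_1N(T')+C\Delta(A),
\end{equation}
where $c_1\in(0,1)$ and $C_1$ do not depend on $\varepsilon$ or $K$.

In case (a), cut the leaves of $T'$ into pieces along the grid of cubes of side $\ell$. This does not increase $R$. A leaf inside one cube stays whole. Every piece of any other leaf has volume at least $\tau^{p-1}\ell$. There are thus at most $|T'|+1+|A|/(\tau^{p-1}\ell)$ pieces.

Next divide every side of every piece into $2^m$ equal parts. For a polynomial of degree at most $r$ on a box, this multiplies the squared error of the best piecewise constant approximation by at most $C4^{-m}$. Indeed, rescaling reduces the statement to the unit cube, where it follows from the Poincar\'e inequality and the equivalence of norms on polynomials modulo constants. On each piece, $u$ is within $C\ell^s$ of such a polynomial. By (\ref{var}),
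$$R(T'')\leq C4^{-m}R(T')+Cn|A|\ell^{2s}.$$
A sufficiently large constant $m$ gives (\ref{refine}) with $c_1=1/2$.

In case (b), take $T''=T'$ if $p=1$, since then $R=0$. Otherwise halve each leaf $B$ along the longest of its first $p-1$ sides, of length $w$. The leaf contributes at most $Cn|B|w^2$ to $R(T')$. The split divides its mass in a proportion $\theta$ with $|\theta-1/2|\geq cw$, and so reduces the contribution by $nP(B)\kl(\theta,1/2)\geq cn|B|w^2$. This gives (\ref{refine}) with only one additional level. In both cases all leaves have volume at least $cv$, so none is open.

Write $R=R(T)$ and $N=N(T)$, and let $\varepsilon\leq1/8$, so that $(1+\varepsilon)^3\leq1+4\varepsilon$. Apply efficiency with $T'$ and with $T''$, and take expectations:
\begin{align*}
R+N&\leq(1+4\varepsilon)R+\tfrac34N+C\Delta(A),\\
R&\leq(1+4\varepsilon-c_1)R+C_1N+C\Delta(A).
\end{align*}
The first inequality gives $N\leq16\varepsilon R+C\Delta(A)$. The second then gives $(c_1-4\varepsilon-16C_1\varepsilon)R\leq C\Delta(A)$. It suffices to take $\varepsilon\leq c_1/(8+32C_1)$.
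\end{proof}

From now on $\varepsilon$ has the value given by Proposition~\ref{key}.

\section{Limits of smoothing}

In this section $q=1$. We show that no smoother, FEE included, improves on the rate (\ref{rate}).

\begin{theorem}\label{lower}
Let $s>1$ and $M_0>0$. Let the output $O_n$ be either
\begin{enumerate}
\item[(i)] at most $n^{M_0}$ independent posterior draws, for any parameters satisfying (\ref{par}); or
\item[(ii)] the tree and density of the LL-OPT estimate with any prescribed sequence of lookaheads $h_n\in\{1,2,\ldots,\infty\}$, for generic parameters.
\end{enumerate}
There is a $c>0$ such that, with the infimum over all smoothers,
$$\liminf_{n\to\infty}\ \inf_S\ \sup_{f\in\F_s}\PP_f\{d_H(S(O_n),f)\geq cr_n\}\geq\frac12.$$
\end{theorem}

We construct two densities which the output cannot distinguish. Define
$$\sigma(\ell)=(\delta/\ell)^{1/(p+1)}.$$
For dyadic $\ell\geq\delta^{1/(p+2)}$ and a small constant $\kappa$, let
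$$f_1(t)=f_0(t)\{1+a\sin(2\pi t_p/\ell)\},\qquad a=\kappa\sigma(\ell).$$
The \emph{coarse data} consist of $(t_1,\ldots,t_{p-1},\lfloor t_p/\ell\rfloor)$ for each sample point $t$. They have the same law under $f_0$ and $f_1$.

Let $\tau$ be the largest dyadic number not exceeding $c_0\sigma(1)$, where $c_0$ is a small constant. Let $\R_k$ be the set of regions with $w_j\geq2^{-k}\tau$ for $j<p$ and $w_p\geq2^{-k}$. For fixed $k$ these are the wide regions of a grid satisfying (\ref{grid}).

\begin{lemma}\label{confine}
Fix $M\geq3$. There are $c_0$ and an integer $K_1$ such that the following holds for all sufficiently small $\kappa$, all dyadic $\ell\in[\delta^{1/(p+2)},2^{-2K_1}]$ and every lookahead $h$. Under $f_0$ and under $f_1$, with probability at least $1-n^{-M}$:
\begin{enumerate}
\item[(i)] for $k\in\{0,K_1\}$, $A\in\R_k$ and $H\in\{k(A)+h,\infty\}$, all nodes of the tree lie in $\R_{k+K_1}$ with $\Pi_A^H$-probability at least $1-n^{1-M}$;
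\item[(ii)] if $h>K_1$, all nodes of the LL-OPT tree lie in $\R_{K_1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Throughout the proof, $\Psi$, $Y$, regularity and efficiency are defined using $f_0$, even when the data come from $f_1$.

\emph{Step 1: lower bounds on the cost.} Let $T$ be a tree on $A$. By (\ref{var}),
$$\Psi(T)+\log n\geq cn\sum_{B\text{ leaf}}|B|\Big\{\mathbf 1_{B\text{ closed}}\sum_{j<p}w_j(B)^2+\frac\delta{|B|}\Big\}.$$
For a closed leaf, the expression in braces is at least $\sigma(w_p)^2$. This is clear if one of the first $p-1$ sides exceeds $\sigma(w_p)$, and otherwise it follows from $|B|\leq\sigma(w_p)^{p-1}w_p$. For an open leaf, $\delta/|B|\geq\delta^{2/(p+2)}\geq\sigma(\ell)^2$. Let $U$ be the union of the leaves which are open or have $w_p\leq\ell$. We obtain
\begin{equation}\label{two}
\Psi(T)+\log n\geq c_2n|A|\sigma(1)^2,\qquad \Psi(T)+\log n\geq c_2n|U|\sigma(\ell)^2 .
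\end{equation}

\emph{Step 2: change of measure.} Suppose $w_p(A)\geq\ell$. A leaf with $w_p<\ell$ has an ancestor with $w_p=\ell$, and that ancestor is contained in $U$. So $U$ is a union of regions with $w_p\geq\ell$, and $f_T=f_1\mathbf 1_U+f_0\mathbf 1_{U^c}$ is a density.

The event $\mathcal B(T,t)$ is determined by the coarse data and the exact positions of the samples in $U$. It therefore has the same probability under $f_1$ and $f_T$. Since $\int f_T^2/f_0\leq1+2a^2|U|$, the Cauchy--Schwarz inequality and (\ref{two}) give
$$\PP_{f_1}\{\mathcal B(T,t)\}\leq\PP_{f_0}\{\mathcal B(T,t)\}^{1/2}\exp\Big[\frac{\kappa^2}{c_2}\{\Psi(T)+\log n\}\Big].$$
For small $\kappa$ and $t\geq\log n$, the bound (\ref{tail}) thus holds under $f_1$, with $c/4$ in place of $c$. The bound on the probability of irregular regions also holds, because $f_1/f_0\to1$ uniformly. The proof of Lemma~\ref{eff} uses only these two bounds.

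We may therefore assume, under either density, that parts (i) and (iii) of Lemma~\ref{eff} hold for all $A$ with $w_p(A)\geq\ell$ and all horizons $h,\ldots,h+D,\infty$.

\emph{Step 3: efficient trees end soon after a thin split.} Fix $k$. Let $T$ be an efficient tree on $A\in\R_k$ which begins with a split that is thin for the grid of $\R_k$. By Proposition~\ref{key}(b) and (\ref{two}),
$$\Psi(T)\leq C(n|A|\tau^2+\log n)\leq\frac{Cc_0^2}{c_2}\{\Psi(T)+\log n\}+C\log n.$$
Choose $c_0$ so that $Cc_0^2/c_2\leq1/2$. Then $\Psi(T)\leq C\log n$, and hence $|T|\leq K_2$ for a constant $K_2$ independent of $k$.

In particular $T$ has no open leaf, and the sides of its leaves are at least $2^{-K_2}$ times those of $A$. The tree on $A$ with no split therefore has cost at most
$$Cn|A|\sum_{j<p}w_j(A)^2\leq C4^{K_2}R(T)\leq C\log n.$$
By (\ref{var}), the same is true on every subregion $B$ of $A$. Consequently there is a constant $K_1\geq K_2$ such that every efficient tree on such a $B$, for any horizon, has at most $K_1$ splits.

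For (i), the subtrees below all nodes in $\R_k$ are efficient with $\Pi_A^H$-probability at least $1-n^{1-M}$. A path can leave $\R_k$ only through a thin split, and the subtree starting there has at most $K_2$ splits. All nodes then lie in $\R_{k+K_1}$. They have level less than $D$, so the observed tree is the whole tree.

\emph{Step 4: the LL-OPT tree.} Suppose that LL-OPT makes a thin split at $A\in\R_0$. This action has probability at least $1/(2p)$ under $\Pi_A^{k(A)+h}$. Some efficient tree therefore begins with it, and Step 3 applies to $A$.

Let $B\subset A$ be at most $K_1$ levels below $A$. Both $\Pi_B^{k(B)+h}$ and $\Pi_B^\infty$ give probability at least $1-n^{-M}$ to trees with at most $K_1$ splits. As $h>K_1$, these trees have the same weights $W$ for both horizons. The LL-OPT action at $B$ thus has $\Pi_B^\infty$-probability at least $1/(2p)-2n^{-M}\geq1/(4p)$.

Form a tree on $A$ by following LL-OPT at nodes at most $K_1$ levels below $A$, and hMAP at deeper nodes. By Lemma~\ref{eff}(iii) it is efficient, so it has at most $K_1$ splits. It then has no deeper nodes and equals the LL-OPT subtree. This proves (ii).
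\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Take $M=M_0+6$. Let $\ell=\ell_*$ be the smallest dyadic number not less than $\delta^{1/((p+1)s+1)}$. Then
\begin{equation}\label{star}
r_n/2\leq\sigma(\ell_*)\leq r_n\leq\ell_*^s\leq2^sr_n .
\end{equation}
Thus $\|f_1-f_0\|_{C^s}\leq C\kappa$, both densities are in $\F_s$ for small $\kappa$, and $d_H(f_0,f_1)\geq cr_n$. By the triangle inequality, it suffices to show that the total variation distance between the laws of $O_n$ under the two densities tends to zero. Couple the two samples so that their coarse data agree, and assume the conclusions of Lemma~\ref{confine} for both.

Conditional on all nodes lying in $\R_{2K_1}$, the posterior law of the tree and its masses depends only on the coarse data. For $A\in\R_{K_1}$ and $H\in\{k(A)+h_n,\infty\}$, the two versions of $\Pi_A^H$ are therefore within $\zeta=2n^{1-M}$ in total variation. Taking $A=\Omega$ proves (i), since $n^{M_0}\zeta\to0$.

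For (ii), first consider those $n$ with $h_n>K_1$. The two runs take the same action at $A\in\R_{K_1}$ unless the first sample has a near tie there. By this we mean that $|\pi_0-1/2|\leq\zeta$, or that two of $\pi_1,\ldots,\pi_p$ exceed $1/(3p)$ and differ by at most $2\zeta$. By (\ref{rec}),
$$\frac{\pi_0}{1-\pi_0}=\frac{\rho(A)}{1-\rho(A)}\,\frac{F_0}{\sum_j\lambda_j(A)F_j},\qquad\frac{\pi_i}{\pi_j}=\frac{\lambda_i(A)F_i}{\lambda_j(A)F_j},$$
where $F_0,\ldots,F_p>0$ do not involve $\rho(A)$ or $\boldsymbol\lambda(A)$. Given the data and all other parameters, a near tie at $A$ has probability at most $C\zeta$ over the draw of $(\rho(A),\boldsymbol\lambda(A))$.

The sampling probability of a near tie anywhere in $\R_{K_1}$ thus has mean at most $Cn^{-4}$ over the parameters. By Markov's inequality and the Borel--Cantelli lemma, for almost every choice of parameters it is eventually at most $1/n$. In the absence of near ties the two trees agree. Their masses agree too, being functions of the coarse data.

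For those $n$ with $h_n\leq K_1$, use instead the densities $1$ and $1+a\sin(2\pi t_p/\ell_*)$. Under both, every region of level at most $K_1$ has probability equal to its volume. By (\ref{stirling}), the weight of each of the boundedly many nontrivial trees with horizon $h_n$ is $O_P(n^{-1/2})$ times that of the trivial tree. LL-OPT then stops at the root with probability tending to one under both densities.
\end{proof}

Genericity can be replaced by a small rounding error. Fix any parameters, and before each action is chosen multiply the $p+1$ terms of (\ref{rec}) by independent uniform factors in $[1,1+1/n]$. The chosen action has probability at least $1/(3p)$, and a near tie has probability at most $Cn\zeta$, so the same proof applies.

Taking $\ell$ constant shows that even a fixed smooth functional can be lost.

\begin{corollary}\label{weak}
For any parameters satisfying (\ref{par}), there are a function $\psi(t)=\sin(2\pi t_p/\ell)$, with $\ell$ fixed, and densities $f_n=f_0(1+a_n\psi)$, with $a_n\asymp\delta^{1/(p+1)}$, such that under $f_n$
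$$\Pi_\Omega^\infty\Big\{Q:\int\psi\,dQ=0\Big\}\to1\ \text{ in probability,}\qquad\text{while }\int\psi f_n=\frac{a_n}2 .$$
With probability tending to one, the hMAP estimate also integrates $\psi$ to zero.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{confine} with $\ell=2^{-2K_1}$. The integral of $\psi$ over every region of $\R_{K_1}$ is zero.
\end{proof}

Since $\psi$ is Lipschitz, these outputs are at Wasserstein-1 distance at least $c\delta^{1/(p+1)}$ from $f_n$. For $p\geq2$ they are thus polynomially worse than the empirical distribution, whose expected distance is $O(n^{-1/p}\log n)$ \citep{FG}. In one dimension, \citet{CR} prove a root-$n$ Donsker theorem for OPT with forced initial splits and level-dependent stopping probabilities.

\section{Optimal estimation of smooth density}

Let $\hat f$ be the hMAP density or the density of one posterior draw, for any parameters satisfying (\ref{par}). Write $[g]_\ell$ for the function obtained by averaging $g$ over each dyadic cube of side $\ell$. In this section we show that these averages of $\hat f$ satisfy a better error bound than the histogram rate. Gaining accuracy by local averaging is a classical idea for finite elements \citep{BS}. The difficulty here is that a leaf may be very thin and may cross many cubes.

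To limit the effect of exceptionally small leaves, we clip the averages. Let $\ell_0$ be the dyadic number in $[n^{-2\gamma},2n^{-2\gamma})$, and let $\tilde f=[\hat f]_{\ell_0}$. On each cube of side $\ell$, define $v_\ell$ as the point nearest to $[\hat f]_\ell$ in the interval with endpoints $[\tilde f]_\ell\pm n^{-\gamma}$.

\begin{proposition}\label{avg}
Let $f,q\in\F_s$. With probability at least $1-Cn^{-2}$, for all dyadic $\tau\leq\ell\leq1/2$ with $n^{-1/(p+1)}\leq\tau\leq1/\log n$,
$$\|v_\ell-[f]_\ell\|_2^2\leq C\omega^2,\qquad\text{where }\ \omega^2=\tau^2\|\nabla u\|_2^2+\ell^{2s}+\frac{\delta}{\tau^{p-1}\ell}.$$
\end{proposition}

\begin{proof}
Let $T$ be the tree of $\hat f$, observed down to level $D$, and let $\hat P(B)=\int_B\hat f$. By Lemma~\ref{eff} with $M=3$, we may assume that the subtree $T_A$ below every node $A$ is efficient. We may also assume that every node satisfies
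\begin{equation}\label{mass}
|\hat P(B)/P(B)-1|\leq C(\delta/|B|)^{1/2}.
\end{equation}
Indeed, Bernstein's inequality gives this bound for $n_B/n$ in place of $\hat P(B)$, for all regions of level at most $D$, with probability at least $1-n^{-2}$. The posterior mean fractions at a split of $B$ then have relative error at most $C(\delta/|B|)^{1/2}$. The same holds for sampled fractions, with probability at least $1-n^{-2}$, by Bernstein's inequality for the two Gamma variables defining a Beta variable. These errors sum geometrically along a path, which gives (\ref{mass}).

Use the grid with all sides $\tau$. Descend $T$ from the root, and halt each path at the first node of one of the following types:
\begin{enumerate}
\item a node contained in a cube of side $\ell$;
\item a node not of type 1 which is a leaf or has a thin split.
\end{enumerate}
The halting nodes partition $\Omega$ and are wide. A node of type 2 has a side longer than $\ell$. A node of type 1 has a side equal to $\ell$, because its parent is not of type 1. There are therefore at most $1/(\tau^{p-1}\ell)$ halting nodes. Proposition~\ref{key}(a) gives
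\begin{equation}\label{total}
\sum_{A\text{ of type 2}}\Psi(T_A)\leq Cn\omega^2.
\end{equation}

Let $\mathcal P$ be the partition formed by the nodes of type 1 and the leaves below the nodes of type 2. By (\ref{total}), it has at most $C\omega^2/\delta$ members. We treat its three kinds of members using (\ref{mass}).
\begin{itemize}
\item On a node $B$ of type 1, replacing $\hat f-f$ by its average does not change $[\hat f-f]_\ell$. The squared $L^2(B)$ norm of this average is $\{\hat P(B)-P(B)\}^2/|B|\leq C\delta$.
\item On a closed leaf, $\hat f=q\hat P(B)/q(B)$. Hence $\int_B(\hat f-f)^2\leq C\delta+C\int_B(u-u_B)^2$. The last terms sum to at most $C\omega^2$, by (\ref{var}) and (\ref{total}).
\item On an open leaf, $\int_B|\hat f-f|\leq C|B|\leq Cn^{\gamma-1}$.
\end{itemize}
Averaging contracts both $L^1$ and $L^2$. Therefore
\begin{equation}\label{dec}
[\hat f-f]_\ell=g_1+g_2,\qquad\|g_1\|_2\leq C\omega,\qquad\|g_2\|_1\leq Cn^\gamma\omega^2.
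\end{equation}

Apply (\ref{dec}) first with $\tau=\ell=\ell_1\asymp\delta^{1/(p+2)}$. Then $\omega\leq C\ell_1$, and $\|[\hat f-f]_{\ell_1}\|_1\leq C\ell_1$. Since $\ell_1\leq\ell_0$ and $(2p+1)\gamma<1/(p+2)$,
$$\|\tilde f-f\|_\infty\leq C\ell_0+C\ell_1\ell_0^{-p}\leq n^{-\gamma}.$$
For every $\ell$ the clipping interval thus contains $[f]_\ell$. It follows that
$$|v_\ell-[f]_\ell|\leq|g_1|+\min(|g_2|,2n^{-\gamma}).$$
The square of the right side is at most $2g_1^2+4n^{-\gamma}|g_2|$. Integrating and using (\ref{dec}) completes the proof.
\end{proof}

We convert cube averages into a continuous function by a standard local interpolation, in the manner of \citet{Clement}. For dyadic $\ell\leq1/(r+1)$, divide each cube into the $p!$ simplices determined by the order of its local coordinates. This is a conforming triangulation. For each Lagrange node $z$ of degree $r$, choose a block of $(r+1)\times\cdots\times(r+1)$ cubes in $\Omega$ whose closure contains $z$.

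There is a unique polynomial of degree at most $r$ in each variable with prescribed averages on these cubes. In one dimension, a polynomial with zero average on $r+1$ disjoint intervals has $r+1$ roots, and the general case follows by tensor products. Given cube values $v$, assign to $z$ the value of this polynomial, and let $I_\ell v$ be the continuous piecewise polynomial interpolant of degree $r$. The operator is linear and local, its coefficients are bounded uniformly in $\ell$, and $I_\ell[g]_\ell=g$ for polynomials $g$ of total degree at most $r$. With Taylor's formula, this gives
\begin{equation}\label{fem}
\|I_\ell v\|_2\leq C\|v\|_2,\qquad\|I_\ell[f]_\ell-f\|_\infty\leq C\ell^s\quad(f\in\F_s).
\end{equation}
For $r=1$ these are continuous piecewise linear elements, as in FEE.

Let $\hat g_\ell=I_\ell v_\ell$, and let $\mathcal L$ be the set of dyadic numbers in $[\delta^{1/(p+2)},1/(r+1)]$. Following \citet{Lepski}, let $\hat\ell$ be the largest $\ell\in\mathcal L$ such that
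$$\|\hat g_\ell-\hat g_{\ell'}\|_2\leq2C_3\sigma(\ell')\quad\text{for all }\ell'\in\mathcal L,\ \ell'\leq\ell,$$
where $C_3$ is a large constant depending on $p,\eta,r,L$. Define $S^*(\hat f)$ as the positive part of $\hat g_{\hat\ell}$, normalized to integrate to one (or as the uniform density if the positive part vanishes).

\begin{theorem}\label{upper}
Let $q=1$, and let $\hat f$ be the hMAP density or one posterior draw. For every $s\in(1,r+1]$,
$$\sup_{f\in\F_s}\E_f\,d_H^2(S^*(\hat f),f)\leq Cr_n^2 .$$
\end{theorem}

\begin{proof}
For $\ell\in\mathcal L$ we have $\delta^{1/(p+1)}\leq\sigma(\ell)\leq\delta^{1/(p+2)}\leq\ell$. We may therefore apply Proposition~\ref{avg} with the dyadic $\tau\in(\sigma(\ell)/2,\sigma(\ell)]$. On its event, (\ref{fem}) gives
$$\|\hat g_\ell-f\|_2\leq C\{\sigma(\ell)+\ell^s\}\qquad(\ell\in\mathcal L).$$
For $\ell\leq\ell_*$, (\ref{star}) shows that $\ell^s\leq2^{r+2}\sigma(\ell)$. The error is then at most $C_3\sigma(\ell)$, which determines $C_3$. Hence $\hat\ell\geq\ell_*$, and
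$$\|\hat g_{\hat\ell}-f\|_2\leq3C_3\sigma(\ell_*)\leq3C_3r_n.$$
Taking the positive part and normalizing changes only the constant. Since $f\geq1/L$, the Hellinger distance is at most a constant times the $L^2$ distance. The exceptional event contributes at most $Cn^{-2}$ to the risk.
\end{proof}

Theorems~\ref{lower} and~\ref{upper} show that $r_n$ is the exact rate for smoothing posterior draws and, for generic parameters, the hMAP estimate. They also show that polynomially many draws give no better rate than a single one.

\section{Acceleration of convergence}

The loss arises because the tree spends its splits on the gradient of $f$. Proposition~\ref{avg}, however, involves the gradient of $f/q$, which is small when $q$ is a good smooth estimate. This suggests an iteration, related in spirit to the multiplicative bias correction of \citet{JLN}. In this section $s$ is known. Let
$$\bar r_n=\Big(\frac{\log n}n\Big)^{\frac s{2s+p}},\qquad\beta=\frac{(p-1)(s-1)}{(p+1)s+1}<1,$$
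so that $r_n=\bar r_n^{\,1-\beta}$.

For $k$ rounds, take disjoint subsamples of sizes $n_i=\lfloor n2^{i-k-1}\rfloor$. Start with $q_0=1$ and $e_0=1$. For $i=1,\ldots,k$:
\begin{enumerate}
\item Compute the hMAP density, or one posterior draw, from subsample $i$ with base density $q_{i-1}$.
\item Set $e_i=\bar r_{n_i}^{\,1-\beta}e_{i-1}^\beta$, and compute $\hat g_\ell$ for the largest dyadic $\ell\leq e_i^{1/s}$.
\item Let $q_i$ be the $L^2$ projection of $\hat g_\ell$ onto the closed convex set $\F_s$.
\end{enumerate}

\begin{theorem}\label{iterate}
For $1\leq k\leq\frac12\log_2n$, with $C$ independent of $k$,
$$\sup_{f\in\F_s}\{\E_f\,d_H^2(q_k,f)\}^{1/2}\leq C\,\bar r_n^{\,1-\beta^k}.$$
In particular, $O(\log\log n)$ rounds give the rate $(\log n/n)^{s/(2s+p)}$.
\end{theorem}

\begin{proof}
Let $f,q\in\F_s$ and $g=f-q$. On each cube of dyadic side $t$, approximate $g$ by its Taylor polynomial. The approximation errors for $g$ and $\nabla g$ are $O(t^s)$ and $O(t^{s-1})$, and the $L^2$ norm of the gradient of the polynomial is at most $C/t$ times its own norm. Hence $\|\nabla g\|_2\leq C(\|g\|_2/t+t^{s-1})$. Optimizing over $t$ and using $u=1+g/q$ gives
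\begin{equation}\label{interp}
\|\nabla u\|_2\leq C\|f-q\|_2^{1-1/s}.
\end{equation}

We show by induction that $\|q_i-f\|_2\leq\Theta e_i$ for a large constant $\Theta\geq L$, on the events of Proposition~\ref{avg}. This is true for $i=0$. Assume it for $i-1$, and condition on the earlier rounds. Put $\delta_i=(\log n_i)/n_i$ and $G=e_{i-1}^{1-1/s}$. As $\bar r_{n_i}$ decreases with $i$, the definition of $e_i$ gives
$$\bar r_{n_i}\leq e_i\leq e_{i-1}\leq1,\qquad e_i^{\,p+1+1/s}=\delta_iG^{p-1}.$$
These relations imply
$$\delta_i^{1/(p+1)}\leq e_i/G\leq e_i^{1/s}\leq\delta_i^{1/((p+1)s+1)}.$$
Proposition~\ref{avg} therefore applies with sample size $n_i$, the chosen $\ell$, and the largest dyadic $\tau\leq e_i/G$. For these values, $\ell^{2s}\leq e_i^2$ and $\delta_i/(\tau^{p-1}\ell)\leq Ce_i^2$. By (\ref{interp}), $\tau\|\nabla u\|_2\leq C\Theta^{1-1/s}e_i$. Projection does not increase the distance to $f$, so (\ref{fem}) yields
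$$\|q_i-f\|_2\leq C\Theta^{1-1/s}e_i\leq\Theta e_i$$
when $\Theta$ is large. The total failure probability is at most $C\sum_in_i^{-2}\leq C/n$.

Finally,
$$\log\frac{e_k}{\bar r_n}=\beta^k\log\frac1{\bar r_n}+(1-\beta)\sum_{i=1}^k\beta^{k-i}\log\frac{\bar r_{n_i}}{\bar r_n}.$$
The sum is bounded, because $\log(\bar r_{n_i}/\bar r_n)\leq C(k-i+1)$. This proves the risk bound. The last assertion follows by taking $k$ with $\beta^k\log n\leq1$.
\end{proof}

\section{Discussion}

For twice differentiable densities, the natural class for piecewise linear elements, smoothing can raise the exponent of OPT from $2/(2p+4)$ to $2/(2p+3)$ and no further. The minimax exponent is $2/(p+4)$. These three exponents are $1/3$, $2/5$ and $2/5$ when $p=1$, and $1/7$, $2/13$ and $2/9$ when $p=5$. Worst-case rates do not predict individual examples, but the same pattern appears in \citet{Jiang}. There FEE halved the error in a one-dimensional example, and reduced it only from $0.31$ to $0.27$ in a five-dimensional one.

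Our results concern fixed $p$, midpoint splits and densities bounded away from zero. The lower bound covers FEE with any triangulation and tuning parameter chosen from the output. The upper bound uses a regular mesh, and we have not shown that FEE on a triangulation of the OPT partition attains it. The upper bound is also specific to exact inference. With bounded lookahead, the last argument in the proof of Theorem~\ref{lower} applies to a ripple of fixed period and height, so no smoother is consistent over $\F_s$. It remains open whether genericity can be removed from Theorem~\ref{lower}(ii) in exact arithmetic.

\end{document}
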